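# Exact Convergence Orders of Polynomial Surrogate Posteriors for Bounded Forward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the posterior of a Bayesian inverse problem can be approximated when the forward model is replaced by an arbitrary polynomial of degree $N$. The prior is uniform or Gaussian, the noise is Gaussian with fixed variance, and the error is the Kullback-Leibler divergence $D(\text{surrogate}\,\|\,\text{true})$. Consider any bounded forward model whose generalized polynomial chaos (gPC) expansion converges in $L^2$ with finite algebraic order $\alpha$. For almost all data, we prove that the gPC posterior converges with order exactly $2\alpha$. Under the uniform prior no polynomial surrogate has a higher order, even if it is chosen after seeing the data. Under the Gaussian prior the best order is exactly $4\alpha$, and a data-independent surrogate attains it. For the Gaussian prior in $n$ dimensions, the best error in the worst case over uniformly bounded models with gPC errors at most $M^{-\alpha}$ is $(\min\{N,n+\log N\}/N^2)^{2\alpha}$, up to constants independent of $n$ and $N$. It becomes $N^{-2\alpha}$ if the arguments of the divergence are exchanged. The lower bounds for individual models rest on an inequality for the Fourier tail of a clipped trigonometric polynomial.

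**AMS subject classifications:** 41A10, 41A27, 42A05, 62F15, 65C20

**Key words:** Inverse problems, Bayesian inference, generalized polynomial chaos, lower bounds, approximation in probability.

## 1 Introduction

Sampling the posterior of an inverse problem takes many evaluations of the forward model, and expensive models are therefore often replaced by polynomials. The usual choice is the generalized polynomial chaos (gPC) expansion associated with the prior: Legendre polynomials for a uniform prior and Hermite polynomials for a Gaussian one. The degree determines how many coefficients must be stored and evaluated.

Marzouk and Xiu [13] showed that an $L^2$ error $O(N^{-\alpha})$ in the degree-$N$ expansion gives a Kullback-Leibler error $O(N^{-\alpha})$ in the posterior, and they remarked that this rate need not be sharp. It was raised to $O(N^{-2\alpha})$ by Birolleau, Poëtte and Lucor [2] for uniform priors, and by Yan and Zhang [20] in a more general setting. Related work treats the Hellinger distance [17], the failure of prior-based expansions for informative data [12], and surrogates adapted to the data [11]. See [16] for a recent survey.

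The known rates are upper bounds. They leave open whether a different polynomial could do better for the same model. The $L^2$ optimality of gPC does not settle this, because the posterior tolerates arbitrarily large surrogate errors on a set of small probability. The relevant notion is approximation in probability, where the usual tools for converse theorems, such as Bernstein's inequality, are not available in their classical form; see [1].

This paper answers the question for bounded forward models and fixed Gaussian noise. If the gPC expansion has finite order $\alpha$, then for almost all data the posterior errors have exactly the following orders (Theorem 4.4).

| Prior | gPC surrogate | Best polynomial surrogate |
|---|---|---|
| uniform | $2\alpha$ | $2\alpha$ |
| Gaussian | $2\alpha$ | $4\alpha$ |

These orders hold for each individual model. We also characterize exponential and stretched exponential convergence (Corollary 4.1). For the Gaussian prior we find the worst-case error as a function of both degree and dimension, and show that the worst-case gain disappears when the arguments of the divergence are exchanged (Theorem 4.5). All results concern the degree of the surrogate, not the number of forward solves needed to build it.

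Several ideas come from earlier work. Gains from discarding Gaussian tails are known in quadrature [9,19], and a square-root reduction of degree appears for monomials in [15]. Truncation by an outer function is standard in Hardy space theory [10], and derivative bounds for conjugate functions are central to the Beurling-Malliavin theorem [14]. The random rotation of Section 4.2 goes back to Maurey and Pisier. It was applied to polynomial threshold functions by Kane [8] and to Bernstein inequalities by Eskenazis and Ivanisvili [5]. To our knowledge, Lemma 4.3 and the resulting comparison between approximation in probability and in $L^2$ (Theorem 4.1) are new.

## 2 Formulation

Let $Z\in\mathbb R^n$ have prior density $\pi_Z$, either uniform on $[-1,1]^n$ or standard Gaussian. We write
$$\|f\|^2=\mathbb E|f(Z)|^2,\qquad \rho(f)=\mathbb E\min\{1,|f(Z)|^2\}.$$
The forward model $G$ takes values in $\mathbb R^{n_d}$ and satisfies $\|G\|<\infty$. The data $d$ equal $G(Z)$ plus independent $N(0,\sigma^2I)$ noise. For any model $F$, set
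$$V_F^d=\frac{|d-F|^2}{2\sigma^2},\qquad \gamma_F^d=\mathbb E\,e^{-V_F^d},\qquad \pi_F^d=\frac{e^{-V_F^d}}{\gamma_F^d}\,\pi_Z. \tag{2.1}$$
The true posterior is $\pi_G^d$. We drop the superscript when $d$ is fixed.

The Kullback-Leibler divergence and the squared Hellinger distance are
$$D(\pi_1\|\pi_2)=\int\pi_1\log\frac{\pi_1}{\pi_2},\qquad H^2(\pi_1,\pi_2)=\int(\sqrt{\pi_1}-\sqrt{\pi_2})^2.$$
Recall that $H^2\le D$ for either order of the arguments.

For $N\ge1$, let $\mathcal P_N$ be the $\mathbb R^{n_d}$-valued polynomials of total degree at most $N$. Define
$$\mathcal D_N(G,d)=\inf_{p\in\mathcal P_N}D(\pi_p^d\|\pi_G^d),\qquad \mathcal D_N'(G,d)=\inf_{p\in\mathcal P_N}D(\pi_G^d\|\pi_p^d). \tag{2.2}$$
The first quantity uses the divergence of [13]. A lower bound on it applies to every method that produces a polynomial of degree $N$, including Galerkin projection, collocation with any cubature rule, and adaptation to the data.

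The *order* of a nonnegative sequence is $\operatorname{ord}x_N=\sup\{a\in\mathbb R:x_N=O(N^{-a})\}$. Positive constants $c,C$ may change from line to line.

## 3 Algorithm

### 3.1 Generalized polynomial chaos

Let $\Phi_{\mathbf i}(z)=\phi_{i_1}(z_1)\cdots\phi_{i_n}(z_n)$ be the orthonormal Legendre or Hermite basis of the prior, and let $|\mathbf i|=i_1+\dots+i_n$. For $f=\sum a_{\mathbf i}\Phi_{\mathbf i}$ and real $M\ge0$, put
$$f_M=\sum_{|\mathbf i|\le M}a_{\mathbf i}\Phi_{\mathbf i},\qquad W_k(f)=\sum_{|\mathbf i|=k}|a_{\mathbf i}|^2,\qquad \varepsilon_M(f)=\|f-f_M\|. \tag{3.1}$$
The gPC surrogate is $G_N$. We use classical formulas for these polynomials without proof; see, for example, [18].

### 3.2 A reduced-degree surrogate for the Gaussian prior

Given $N$, choose an integer $\Lambda$ with $n\le\Lambda\le N/16$, and let
$$M=\Big\lfloor\frac{N^2}{256\Lambda}\Big\rfloor,\qquad b(z)=\Big(\frac{|z|^2}{9\Lambda}\Big)^{\Lambda}. \tag{3.2}$$
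Let $\mathcal T_N$ delete all *monomials* of degree greater than $N$ from a polynomial. The surrogate is
$$p=\mathcal T_NG_M+t\sigma b\cdot(1,0,\dots,0)\in\mathcal P_N,\qquad t\in[0,1]. \tag{3.3}$$
The first term reproduces $G_M$ on a ball that carries almost all of the prior mass. The second suppresses the surrogate likelihood outside that ball. The parameter $t$ is chosen in Theorem 4.3.

## 4 Convergence study

### 4.1 Posterior errors and forward errors

The first lemma contains the known quadratic bound [2,20], together with a variant for use in the tails.

**Lemma 4.1.** *If $\|F\|,\|G\|<\infty$, then*
$$\min\{1,D(\pi_F\|\pi_G)\}\le\frac4{\gamma_G}\,\mathbb E\min\Big\{\frac{|F-G|^2}{\sigma^2},\;1+V_Ge^{-V_F}\Big\}, \tag{4.1}$$
*and $\gamma_G\ge\exp(-(|d|+\|G\|)^2/2\sigma^2)$.*

*Proof.* Let $k=e^{-V_F}(V_G-V_F)-e^{-V_F}+e^{-V_G}$. Clearly $k\le1+V_Ge^{-V_F}$. Regard $k$ as a function of $x=|F-d|/\sigma$ and $y=|G-d|/\sigma$. It vanishes at $y=x$, and
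$$|\partial_yk|=|ye^{-x^2/2}-ye^{-y^2/2}|\le2|y-x|,$$
because $ye^{-y^2/2}$ is 1-Lipschitz. Thus $k\le(y-x)^2\le|F-G|^2/\sigma^2$. Moreover, with $D=D(\pi_F\|\pi_G)$,
$$\mathbb Ek=\gamma_FD+\gamma_F\log\frac{\gamma_F}{\gamma_G}-\gamma_F+\gamma_G\ge\gamma_FD+(\sqrt{\gamma_F}-\sqrt{\gamma_G})^2.$$
If $\mathbb Ek\le\gamma_G/4$, this gives $\gamma_F\ge\gamma_G/4$ and $D\le4\mathbb Ek/\gamma_G$. Otherwise (4.1) is trivial. The bound on $\gamma_G$ follows from Jensen's inequality. ∎

In the converse direction, an accurate posterior yields an approximation in probability.

**Lemma 4.2.** *Let $|G|\le B$. The constants below depend only on $B$, $\sigma$ and the data.*

*(a) For $p\in\mathcal P_N$, the polynomial $q=V_p+\log(\gamma_p/\gamma_G)$ has degree at most $2N$ and satisfies*
$$\rho(q-V_G)\le CH^2(\pi_p,\pi_G),\qquad \mathbb E|q-V_G|\le C\big(1+D(\pi_G\|\pi_p)\big). \tag{4.2}$$

*(b) Let $d_0,\dots,d_{n_d}$ be affinely independent, let $p_0,\dots,p_{n_d}\in\mathcal P_N$, and put*
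$$\Delta=\max_jH^2\big(\pi_{p_j}^{d_j},\pi_G^{d_j}\big). \tag{4.3}$$
*Then $\rho(G-P)\le C\Delta$ for some $P\in\mathcal P_{2N}$. If all $p_j$ equal $p$, one can take $P-p$ constant.*

*Proof.* (a) With $s=q-V_G$ we have $\pi_p=e^{-s}\pi_G$, so
$$H^2=\int(1-e^{-s/2})^2\pi_G,\qquad D(\pi_G\|\pi_p)=\int(s-1+e^{-s})\,\pi_G.$$
Now use $|1-e^{-s/2}|\ge\frac13\min\{1,|s|\}$, $\;s-1+e^{-s}\ge|s|-1$, and $\pi_G\ge e^{-\sup V_G}\pi_Z$.

(b) For every $F$, the difference $V_F^{d_j}-V_F^{d_0}$ equals $\sigma^{-2}(d_0-d_j)\cdot F$ plus a constant independent of $F$. Hence there are vectors $v,v_0,\dots,v_{n_d}$, depending only on $\sigma$ and the data, such that
$$F=v+\sum_jv_jV_F^{d_j}\quad\text{for all }F.$$
Take $P=v+\sum_jv_jq_j$, with $q_j$ given by (a). The bound follows from the subadditivity of $\min\{1,|\cdot|\}$. The last claim follows from the identity with $F=p$. ∎

### 4.2 Lower bounds for every bounded model

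On the circle, norms, Fourier coefficients and the measure $|E|$ of a set refer to $d\theta/2\pi$. The next estimate depends on the size of the set where a polynomial is large, but not on how large it is there.

**Lemma 4.3.** *Let $T$ be a real trigonometric polynomial of degree at most $N$. Let $E=\{|T|>1\}$ and $T^\flat=T/\max\{1,|T|\}$. Then for every $K>0$,*
$$\sum_{|k|>N+K}|\widehat{T^\flat}(k)|^2\le\frac{8N}{K}\,|E|. \tag{4.4}$$

*Proof.* The function $u=\log\max\{1,|T|\}$ is Lipschitz, so $\sum k^2|\hat u(k)|^2<\infty$. Therefore
$$A(\zeta)=\hat u(0)+2\sum_{k>0}\hat u(k)\zeta^k$$
is analytic in the unit disc and continuous on its closure. Its real part $U\ge0$ is the Poisson extension of $u$. Its boundary values are $u+\mathrm i\tilde u$, where the conjugate function $\tilde u$ is absolutely continuous and
$$\tilde u'(\theta)=\sum_k|k|\hat u(k)e^{\mathrm ik\theta}=\lim_{r\uparrow1}\frac{u(\theta)-U(re^{\mathrm i\theta})}{1-r}. \tag{4.5}$$
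The limit holds in $L^2$, hence almost everywhere along a sequence of radii.

Let $P$ be the algebraic polynomial with $P(e^{\mathrm i\theta})=e^{\mathrm iN\theta}T(\theta)$, and let $h=Pe^{-A}$. Then $|h|\le1$ on the circle, and thus in the disc. In other words, $\log|P|\le U$.

Off $E$ we have $u=0$, so (4.5) gives $\tilde u'\le0$ almost everywhere. On $E$ we have $u=\log|P|$, so almost everywhere
$$\tilde u'(\theta)\le\partial_r\log|P(re^{\mathrm i\theta})|\Big|_{r=1}=\operatorname{Re}\Big(N-\mathrm i\frac{T'(\theta)}{T(\theta)}\Big)=N.$$
Since $\tilde u'$ has mean zero, it follows that $\|\tilde u'\|_1\le2N|E|$.

Put $v=e^{\mathrm i\tilde u}$. For $s>0$,
$$\sum_k2(1-\cos ks)|\hat v(k)|^2=\|v(\cdot+s)-v\|_2^2\le2\|v(\cdot+s)-v\|_1\le4sN|E|.$$
Average over $s\in[0,2/K]$. For $|k|\ge K$ the average of $\cos ks$ is at most $1/2$, so
$$\sum_{|k|\ge K}|\hat v(k)|^2\le4N|E|/K.$$

Finally, $e^{\mathrm iN\theta}T^\flat=hv$. Let $v_-$ be the part of $v$ with frequencies below $-K$. Since $h$ has no negative frequencies, $hv$ and $hv_-$ have the same coefficients below $-K$. Thus
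$$\sum_{k<-N-K}|\widehat{T^\flat}(k)|^2\le\|hv_-\|_2^2\le4N|E|/K.$$
As $T^\flat$ is real, the positive frequencies contribute the same amount. ∎

**Theorem 4.1.** *Let $f$ be real-valued with $|f|\le B$. Let $q$ be any real polynomial of degree at most $N$, and put $\delta=\mathbb E\min\{4B^2,|f-q|^2\}$.*

*(a) For the uniform prior and $0<\eta\le1$,*
$$\varepsilon_{(1+\eta)N}(f)^2\le104\,\eta^{-1}(64/\eta)^n\,\delta.$$

*(b) For the Gaussian prior in any dimension and every $M\ge4N$,*
$$\varepsilon_M(f)^2\le104\,e^{32N^2/M}\,\delta.$$

*Proof.* By scaling we may take $B=1/2$. Let $g$ be a real function on the circle with $|g|\le1/2$, and let $T$ be as in Lemma 4.3. Then $|g-T^\flat|\le\frac32\min\{1,|g-T|\}$, and $|g-T|>1/2$ on $E$. Apply (4.4) with $K=\eta N$. Since $(3/2+\sqrt{32})^2<52$, the triangle inequality gives
$$\sum_{|k|>(1+\eta)N}|\hat g(k)|^2\le\frac{52}\eta\int_0^{2\pi}\min\{1,|g-T|^2\}\frac{d\theta}{2\pi},\qquad0<\eta\le1. \tag{4.6}$$

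We use this along a random ellipse $Z(\theta)=X\cos\theta+Y\sin\theta$. For the Gaussian prior, $X$ and $Y$ are independent standard Gaussian vectors. For the uniform prior, the pairs $(X_l,Y_l)$, $1\le l\le n$, are the first two coordinates of independent uniform points on the sphere $S^2$. In both cases $Z(\theta)$ has law $\pi_Z$ for each $\theta$.

Mehler's formula and the Funk-Hecke formula, respectively, give
$$\mathbb E\big[\Phi_{\mathbf i}(Z(\theta))\Phi_{\mathbf j}(Z(\theta'))\big]=\delta_{\mathbf i,\mathbf j}\,\chi_{\mathbf i}(\theta-\theta'),$$
where $\chi_{\mathbf i}(\theta)=\cos^{|\mathbf i|}\theta$ in the Gaussian case and $\chi_{\mathbf i}(\theta)=\prod_lP_{i_l}(\cos\theta)$ in the uniform case. Here $P_\ell$ is the Legendre polynomial with $P_\ell(1)=1$, for which
$$P_\ell(\cos\theta)=\sum_{j=0}^\ell\beta_j\beta_{\ell-j}e^{\mathrm i(\ell-2j)\theta},\qquad\beta_j=4^{-j}\binom{2j}j\ge\frac1{2\sqrt{j+1}}. \tag{4.7}$$
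So in both cases $\chi_{\mathbf i}$ is the characteristic function of a symmetric integer random variable $S_{\mathbf i}$.

Take $g(\theta)=f(Z(\theta))$ and $T(\theta)=q(Z(\theta))$. Then $\mathbb E|\hat g(k)|^2=\sum_{\mathbf i}a_{\mathbf i}^2\,\mathbb P(S_{\mathbf i}=k)$, and taking expectations in (4.6) yields
$$\sum_{\mathbf i}a_{\mathbf i}^2\,\mathbb P\big(|S_{\mathbf i}|>(1+\eta)N\big)\le52\,\delta/\eta. \tag{4.8}$$

(a) Each weight in (4.7) is at least $1/(4\ell+4)$. There are at least $\eta(\ell+1)/16$ indices $j\le\eta\ell/8$, so they carry mass at least $\eta/64$. Hence $S_{\mathbf i}\ge(1-\eta/4)|\mathbf i|$ with probability at least $(\eta/64)^n$. If $|\mathbf i|>(1+\eta)N$, this threshold exceeds $(1+\eta/2)N$. Now use (4.8) with $\eta/2$ in place of $\eta$.

(b) Here $S_{\mathbf i}$ is a simple random walk with $k=|\mathbf i|$ steps. Let $k>M$, and compare it with the walk whose $\pm1$ steps have mean $4N/k$. The relative entropy of the biased walk with respect to the simple one is at most $k(4N/k)^2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [7]. So the biased walk ends above $4N-2\ge2N$ with probability at least $1/2$. The data processing inequality gives
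$$\frac{16N^2}k\ge\frac12\log\frac1{\mathbb P(S_{\mathbf i}>2N)}-\log2.$$
Thus $\mathbb P(|S_{\mathbf i}|>2N)\ge\frac12e^{-32N^2/M}$. Use (4.8) with $\eta=1$. ∎

**Theorem 4.2.** *Let $|G|\le B$, and let $\Delta$ be the error (4.3) of arbitrary surrogates $p_j\in\mathcal P_N$ at $n_d+1$ affinely independent data vectors.*

*(a) For the uniform prior and $0<\eta\le1$, we have $\Delta\ge c\,\varepsilon_{(2+\eta)N}(G)^2$. If the $p_j$ are all equal, then $\Delta\ge c\,\varepsilon_{(1+\eta)N}(G)^2$.*

*(b) For the Gaussian prior, $\Delta\ge c\,e^{-128N^2/M}\varepsilon_M(G)^2$ for all $M\ge8N$. In particular, $\Delta\ge c\,\varepsilon_{8N^2}(G)^2$.*

*The constants depend only on $B$, $\sigma$ and the data, and in (a) also on $n$ and $\eta$.*

*Proof.* Apply Theorem 4.1 to each component of $G$ and of the polynomial $P$ from Lemma 4.2(b). This polynomial has degree at most $2N$, and at most $N$ if the $p_j$ are equal. ∎

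### 4.3 Convergence of the reduced-degree surrogate

We now show that the quadratic gap in degree allowed by Theorem 4.2(b) does occur.

**Lemma 4.4.** *Under the Gaussian prior, every polynomial $P$ of degree at most $M$ satisfies*
$$|P(w)|^2\le\|P\|^2\exp\Big(hM+\frac{n/2+|w|^2}h\Big),\qquad w\in\mathbb C^n,\ h>0. \tag{4.9}$$

*Proof.* Let $r=1/(1+h)$ and $w=x+\mathrm iy$. By the Cauchy-Schwarz inequality and Mehler's formula at $(w,\bar w)$,
$$|P(w)|^2\le\|P\|^2r^{-M}\sum_{\mathbf i}r^{|\mathbf i|}|\Phi_{\mathbf i}(w)|^2=\frac{\|P\|^2r^{-M}}{(1-r^2)^{n/2}}\exp\Big(\frac{r|x|^2}{1+r}+\frac{r|y|^2}{1-r}\Big).$$
Now $r^{-1}\le e^h$, $\;r/(1-r)=1/h$, and $(1-r^2)^{-1}\le1+1/h\le e^{1/h}$. ∎

**Theorem 4.3.** *Let the prior be Gaussian and let $\|G\|<\infty$; boundedness is not required. There is $t\in[0,1]$, independent of the data, such that the surrogate (3.3) satisfies*
$$\min\{1,D(\pi_p^d\|\pi_G^d)\}\le C\big(\varepsilon_M(G)^2+e^{-\Lambda}\big)\quad\text{for all }d. \tag{4.10}$$
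*Here $C$ depends only on $\sigma$ and on upper bounds for $|d|$ and $\|G\|$. In particular, if $\varepsilon_M(G)=O(M^{-\alpha})$ with $\alpha>0$, then $\Lambda=n+\lceil4\alpha\log N\rceil$ gives*
$$D(\pi_p^d\|\pi_G^d)=O\big(N^{-4\alpha}(\log N)^{2\alpha}\big). \tag{4.11}$$

*Proof.* Let $\Omega=\{|z|\le5\sqrt\Lambda\}$. For $z\in\Omega$ and complex $\zeta$ with $|\zeta|=e$, we have $n/2+|\zeta z|^2\le196\Lambda$. Lemma 4.4 with $h=14\sqrt{\Lambda/M}$ gives
$$|G_M(\zeta z)|\le\|G\|e^{14\sqrt{M\Lambda}}\le\|G\|e^{7N/8}.$$
By Cauchy's estimate in $\zeta$, the homogeneous part of $G_M$ of degree $k$ is at most $\|G\|e^{7N/8-k}$ in modulus on $\Omega$. Summing over $k>N$,
$$|G_M-\mathcal T_NG_M|\le\|G\|e^{-N/8}\le\|G\|e^{-\Lambda}\quad\text{on }\Omega.$$

Next, the arithmetic-geometric mean inequality gives $\mathbb E|Z|^{4\Lambda}=\prod_{j=0}^{2\Lambda-1}(n+2j)\le(3\Lambda)^{2\Lambda}$, so $\|b\|^2\le e^{-\Lambda}$. Hence, for every $t\in[0,1]$,
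$$\mathbb E\big[|p-G|^2;\Omega\big]\le3\varepsilon_M(G)^2+3(\|G\|^2+\sigma^2)e^{-\Lambda}.$$

Off $\Omega$ we have $b\ge(25/9)^\Lambda\ge e^\Lambda$. In particular $\mathbb P(\Omega^c)\le e^{-\Lambda}$. Let $p^{(1)}$ be the first component of $p$. Since $|p-d|^2\ge|p|^2/2-|d|^2$,
$$V_Ge^{-V_p}\le C(1+|G|^2)\exp\big(-|p^{(1)}|^2/4\sigma^2\big).$$
The integral of the last exponential over $t\in[0,1]$ is at most $4/b$. By Fubini's theorem, some $t$ satisfies
$$\mathbb E\big[(1+|G|^2)\exp(-|p^{(1)}|^2/4\sigma^2);\Omega^c\big]\le4(1+\|G\|^2)e^{-\Lambda},$$
and this condition does not involve $d$. Now (4.10) follows from (4.1), using the first term of the minimum on $\Omega$ and the second on $\Omega^c$. For (4.11), note that $M\ge N^2/(512\Lambda)$ and $e^{-\Lambda}\le N^{-4\alpha}$. ∎

### 4.4 Exact orders of convergence

**Theorem 4.4.** *Let $G$ be bounded and let $\alpha=\operatorname{ord}\varepsilon_N(G)<\infty$. Then*
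$$\operatorname{ord}D(\pi_{G_N}^d\|\pi_G^d)=2\alpha,\qquad \operatorname{ord}\mathcal D_N(G,d)=\begin{cases}2\alpha,&\text{uniform prior},\\4\alpha,&\text{Gaussian prior}.\end{cases}$$
*Each equality holds for all $d$ outside one affine hyperplane, which is a single point when $n_d=1$. The inequalities "$\ge$" hold for all $d$.*

*Proof.* The inequalities "$\ge$" follow from Lemma 4.1 and Theorem 4.3. It remains to show that none of them is strict at $n_d+1$ affinely independent data vectors.

Suppose that the inequality for $\mathcal D_N$ is strict at such data. By Theorem 4.2 there is $\beta>\alpha$ with $\varepsilon_{3N}(G)=O(N^{-\beta})$ in the uniform case, or $\varepsilon_{8N^2}(G)=O(N^{-2\beta})$ in the Gaussian case. By monotonicity $\varepsilon_M(G)=O(M^{-\beta})$, a contradiction. This also settles the gPC posterior for the uniform prior.

Finally, let the prior be Gaussian, and suppose that the gPC posterior has error $O(N^{-2\beta})$ at such data, with $\beta>\alpha$. Lemma 4.2(b) provides constant vectors $c_N$ such that $R=G-G_N-c_N$ has $\rho:=\rho(R)=O(N^{-2\beta})$. Splitting according to whether $|R|\le1$, we obtain for every bounded $F$
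$$|\mathbb E[F\cdot R]|\le\sqrt\rho\,\big(\|F\|+\|R\|\sup|F|\big). \tag{4.12}$$
Constant $F$ gives $|c_N|\le\sqrt\rho\,(1+\|R\|)$. Hence $\|R\|\le2(\varepsilon_N(G)+\sqrt\rho)$ for large $N$.

Let $\mathcal U$ be the Ornstein-Uhlenbeck operator that multiplies $\Phi_{\mathbf i}$ by $e^{-|\mathbf i|/N}$. It is a contraction in the supremum norm. Fix an integer $r>\alpha$ and take $F=(I-\mathcal U)^rG$. Then $\sup|F|\le2^r\sup|G|$, $\mathbb EF=0$, and
$$\mathbb E[F\cdot R]=\sum_{k>N}(1-e^{-k/N})^rW_k(G)\ge2^{-r}\varepsilon_N(G)^2.$$
For every $a<\alpha$, summation over dyadic blocks gives
$$\|F\|^2\le\sum_k\min\{1,k/N\}^{2r}W_k(G)=O(N^{-2a}).$$
So (4.12) yields $\varepsilon_N(G)^2=O(N^{-a-\beta})$. This is a contradiction once $a+\beta>2\alpha$. ∎

Faster rates can be characterized in the same way. The case $\nu=1$ below is a converse to the exponential convergence result of [13].

**Corollary 4.1.** *Let $G$ be bounded and $0<\nu\le1$. Put $\kappa=\nu$ for the uniform prior and $\kappa=2\nu/(1+\nu)$ for the Gaussian prior. The following are equivalent.*

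1. *$\varepsilon_N(G)=O(\exp(-cN^\nu))$ for some $c>0$.*
2. *For every $d$, $\mathcal D_N(G,d)=O(\exp(-cN^\kappa))$ for some $c>0$.*
3. *The bound in 2 holds at $n_d+1$ affinely independent data vectors.*

*Proof.* Clearly 2 implies 3. For the uniform prior, the other implications follow from Lemma 4.1 and Theorem 4.2(a). For the Gaussian prior, note that $(2-\kappa)\nu=\kappa$. Then 1 implies 2 by (4.10) with $\Lambda=\lfloor N^\kappa/16\rfloor$. Also 3 implies 1 by Theorem 4.2(b) with $M=AN^{2-\kappa}$, where $A\ge8$ is so large that $128/A<c$. ∎

### 4.5 Sharp dependence on degree and dimension

In this subsection the prior is Gaussian. We show that both terms in the choice $\Lambda\approx n+\log N$ are needed in the worst case. We set $\operatorname{sgn}0=1$.

**Lemma 4.5.** *Let $1\le n\le N$ and let $r\ge1$ be an integer. There is $g:\mathbb R^n\to[-1,1]$ such that $\sum_kk^rW_k(g)\le C_r(N^2/n)^r$, with $C_r$ depending only on $r$, and*
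$$\mathbb E(-g\operatorname{sgn}Q)_+\ge1/20\quad\text{for every real polynomial }Q\text{ of degree at most }2N.$$

*Proof.* Let $F$ be a centered Gaussian field with covariance $\Gamma(z,z')=e^{-\lambda|z-z'|^2/2}$, where $\lambda=(10^6N/n)^2$, and let $g=\sin F$. Write $\mathbf E$ for expectation over all randomness.

The covariance of $g$ is $e^{-1}\sinh\Gamma$. If $Z,Z'$ are standard Gaussian vectors with correlation $s\in[0,1]$, then $|Z-Z'|^2$ has law $2(1-s)\chi_n^2$. Therefore
$$\sum_ks^k\,\mathbf EW_k(g)=\mathbf E[g(Z)g(Z')]=e^{-1}\sum_{j\text{ odd}}\frac{(1+2j\lambda(1-s))^{-n/2}}{j!}.$$
The derivative of order $\ell$ at $s=1$ is at most $C_\ell(\lambda n)^\ell$. Since $\lambda n\ge1$, this gives
$$\mathbf E\sum_kk^rW_k(g)\le C_r(N^2/n)^r. \tag{4.13}$$

The polynomials $Q$ form a space of dimension $J=\binom{2N+n}n\le(9N/n)^n$. Draw $m=2000J$ independent points $Z_l$ from the prior, independently of $F$. The matrix $\Sigma=(\Gamma(Z_l,Z_{l'}))$ is almost surely positive definite. Given the points, $\xi=\Sigma^{-1/2}(F(Z_l))_l$ is standard Gaussian. In the Hilbert-Schmidt norm,
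$$\mathbf E\sum_l|F(Z_l)-\xi_l|^2=\mathbf E\|\Sigma^{1/2}-I\|_{HS}^2\le\mathbf E\|\Sigma-I\|_{HS}^2\le m^2(1+4\lambda)^{-n/2}\le\frac m{100}.$$

By Sauer's lemma there are at most $(em/J)^J$ sign vectors $(\operatorname{sgn}Q(Z_l))_l$. The variables $\sin\xi_l$ are independent, centered and bounded by 1. Jensen's inequality and the sub-Gaussian maximal inequality (see [4, Chapters 2 and 4]) therefore give
$$\mathbf E\sup_Q\mathbb E[g\operatorname{sgn}Q]\le\mathbf E\sup_Q\frac1m\sum_lg(Z_l)\operatorname{sgn}Q(Z_l)\le\frac1{10}+\sqrt{\frac{2\log(2000e)}{2000}}<\frac15.$$
Also $\mathbf E|g|\ge\mathbf Eg^2=(1-e^{-2})/2>2/5$. Since $(-g\operatorname{sgn}Q)_+=(|g|-g\operatorname{sgn}Q)/2$, the random variable $\inf_Q\mathbb E(-g\operatorname{sgn}Q)_+\in[0,1]$ has mean at least $1/10$. So it is at least $1/20$ with probability at least $1/20$. By (4.13) and Markov's inequality, some realization has both properties. ∎

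**Lemma 4.6.** *Let $n=1$ and $\omega\ge20$. Let $\tilde g$ have the sign of $\cos\omega z$, with $|\tilde g|\ge\frac12|\cos\omega z|$. If a real polynomial $Q$ satisfies $\rho(Q-\tilde g)\le1/400$, then*
$$\omega\le8\log\Big(8\max_{w\in\mathbb C,\,|w|\le7}|Q(w)|\Big).$$

*Proof.* The interval $[-1,1]$ contains at least $\omega/4$ disjoint open periods of $\cos\omega z$, and $\pi_Z\ge1/5$ there. If $Q$ has no zero in a period, then $|Q-\tilde g|\ge1/4$ on a third of it. Such a period contributes at least $1/(40\omega)$ to $\rho(Q-\tilde g)$, so there are at most $\omega/10$ of them. Hence $Q$ has at least $\omega/8$ zeros in $[-1,1]$.

Moreover, $|\tilde g|\ge1/4$ on a subset of $[-1,1]$ of length greater than 1. So $|Q(z_0)|\ge1/8$ for some $z_0\in[-1,1]$, since otherwise $\rho(Q-\tilde g)\ge1/320$. The zeros just found lie within distance 2 of $z_0$. Jensen's formula on the circle $|w-z_0|=6$ gives the claim. ∎

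Let $\mathcal A_n^\alpha$ be the class of models on $\mathbb R^n$ with $|G|\le1$ and $\varepsilon_M(G)\le M^{-\alpha}$ for all integers $M\ge1$.

**Theorem 4.5.** *Let the prior be Gaussian, and fix $\alpha>0$, $\sigma>0$ and any $d$. For all $n,N\ge1$,*
$$\sup_{G\in\mathcal A_n^\alpha}\mathcal D_N(G,d)\asymp\Big(\frac{\min\{N,\,n+\log N\}}{N^2}\Big)^{2\alpha},\qquad \sup_{G\in\mathcal A_n^\alpha}\mathcal D_N'(G,d)\asymp N^{-2\alpha}. \tag{4.14}$$
*The implied constants depend only on $\alpha$, $\sigma$ and $|d|$.*

*Proof. Upper bounds.* The choice $p=0$ shows that both errors are at most $\sup V_G\le C$. So the minima with 1 in (4.1) and (4.10) affect only the constants. Lemma 4.1, applied to $G$ and $G_N$ in either order, bounds both errors by $CN^{-2\alpha}$. Let $\Lambda=n+\lceil4\alpha\log N\rceil$. If $\Lambda>N/16$, that bound suffices. Otherwise (4.10) gives $\mathcal D_N\le C(\Lambda/N^2)^{2\alpha}$.

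*A reduction.* Let $r=\lceil2\alpha\rceil$. Suppose that $|g|\le1$ and
$$\sum_kk^rW_k(g)\le C_rK^r, \tag{4.15}$$
where $K\ge1$ and $C_r\ge4$. Then $\varepsilon_M(g)^2\le\min\{1,C_r(K/M)^r\}\le C_r(K/M)^{2\alpha}$. Choose a unit vector $v$ with $d=|d|v$, and put
$$a=C_r^{-1/2}K^{-\alpha}\le\tfrac12,\qquad G=(ag-\tfrac12)v\in\mathcal A_n^\alpha.$$
With $\tau=|d|+1/2$,
$$V_G=\frac{\tau^2}{2\sigma^2}-\frac{a\tau}{\sigma^2}\tilde g,\qquad\tilde g=g\Big(1-\frac{ag}{2\tau}\Big).$$
The function $\tilde g$ has the sign of $g$, and $|g|/2\le|\tilde g|\le3/2$.

Given $p\in\mathcal P_N$, take $q$ from Lemma 4.2(a) and define $Q$ by $q=\tau^2/2\sigma^2-a\tau Q/\sigma^2$. Then $\deg Q\le2N$, and (4.2) gives
$$H^2(\pi_p,\pi_G)\ge ca^2I,\qquad I:=\mathbb E\min\{a^{-2},|Q-\tilde g|^2\}\ge\rho(Q-\tilde g). \tag{4.16}$$
Thus a positive absolute lower bound on $I$ gives an error of at least $cK^{-2\alpha}$. We make three choices of $g$.

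*The dimension.* Let $n'=\min\{n,N\}$, and take $g$ from Lemma 4.5 in the first $n'$ variables, so that $K=N^2/n'$. Pointwise,
$$\min\{1,|Q-\tilde g|\}\ge\tfrac12(-g\operatorname{sgn}Q)_+.$$
Conditioning on the remaining variables gives $I\ge1/1600$. Hence both suprema in (4.14) are at least $c(n'/N^2)^{2\alpha}$. This covers any bounded range of $N$, so from now on $N$ is large in terms of $\alpha$, $\sigma$ and $|d|$.

*The logarithm.* Take $g=\cos\omega z_1$. It satisfies (4.15) with $K=\omega^2$ when $\omega\ge1$, because
$$\sum_kk(k-1)\cdots(k-\ell+1)W_k(g)=\|\partial_1^\ell g\|^2\le\omega^{2\ell}.$$
Let $R=\sqrt{\alpha\log N}$ and $\omega=200N/R$. Then $a\le N^{-\alpha}$ and $\log(1/a)=O(\log N)$. Suppose that $I\le1/400$. After fixing $z_2,\dots,z_n$ suitably, we may assume $n=1$.

The set $\{|Q|>2/a\}$ has Gaussian measure at most $a^2$. Its part in $[-R,R]$ therefore has length $O(N^{-3\alpha/2})$. So $T(\theta)=Q(R\cos\theta)$ satisfies $|T|\le2/a$ outside a subset of a period of length $O(N^{-3\alpha/4})$, which is at most $1/R$.

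We use the trigonometric Remez inequality [3, Theorem 5.1.2]: if a trigonometric polynomial of degree $L$ is bounded by 1 outside a subset of a period of length $s\le\pi/2$, then it is bounded by $e^{4Ls}$ on the real line. It gives $\max|T|\le(2/a)e^{8N/R}$.

Now $|T(\theta+\mathrm iy)|\le e^{2N|y|}\max|T|$, and $|R\cos(\theta+\mathrm iy)|\le7$ forces $|y|\le7/R$. Hence
$$\max_{|w|\le7}|Q(w)|\le(2/a)e^{22N/R}.$$
Lemma 4.6 gives $200N/R\le176N/R+O(\log N)$, which is false for large $N$. So $I>1/400$, and $\mathcal D_N(G,d)\ge c(\log N/N^2)^{2\alpha}$. Together with the dimension bound, this proves the first part of (4.14).

*The exchanged divergence.* Take $g=\cos\omega z_1$ with $\omega=200\sqrt N$. Suppose that $D(\pi_G\|\pi_p)\le1$ and $I\le1/1200$. The second bound in (4.2) gives $\mathbb E|Q|\le C/a$. By Markov's inequality we may fix $z_2,\dots,z_n$ at the cost of a factor 3 in both $I$ and $\mathbb E|Q|$, so again we may assume $n=1$.

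Let $Q_1(z)=Q(z/\sqrt2)$. Cramér's inequality $|\phi_k(z)|\le Ce^{z^2/4}$ gives $|Q(z)|e^{-z^2/2}\le C\sqrt N\|Q_1\|$. Therefore
$$\|Q_1\|^2=\frac1{\sqrt\pi}\int Q^2e^{-z^2}dz\le C\sqrt N\,\|Q_1\|\,\mathbb E|Q|,$$
and $\|Q_1\|\le C\sqrt N/a$. Lemma 4.4, applied to $Q_1$ with $h=7/\sqrt N$, yields $\max_{|w|\le7}|Q(w)|\le\|Q_1\|e^{15\sqrt N}$. Lemma 4.6 now gives $200\sqrt N\le120\sqrt N+O(\log N)$, a contradiction.

So every $p$ has either $D(\pi_G\|\pi_p)>1$ or $I>1/1200$. By (4.16), $\mathcal D_N'(G,d)\ge ca^2\ge cN^{-2\alpha}$. ∎

## 5 Examples

We apply the theory to two scalar models, with $n=n_d=1$.

### 5.1 Discontinuous forward model

Let $G=\mathbf 1_{\{z>0\}}$, the step function studied numerically in [13]. Its coefficients vanish for even $k>0$. For odd $k$ they are
$$a_k=\frac{P_{k-1}(0)-P_{k+1}(0)}{2\sqrt{2k+1}}\quad\text{(Legendre)},\qquad a_k=\frac{\phi_{k-1}(0)}{\sqrt{2\pi k}}\quad\text{(Hermite)}.$$
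Here $P_{2j}(0)=(-1)^j\beta_j$ and, in the Hermite case, $\phi_{2j}(0)^2=\beta_j$, with $\beta_j\asymp(j+1)^{-1/2}$. Thus $\varepsilon_N(G)^2\asymp N^{-1}$ for the uniform prior and $\varepsilon_N(G)^2\asymp N^{-1/2}$ for the Gaussian prior.

Since $V_G^d=(d^2+(1-2d)G)/2\sigma^2$, Lemma 4.2(a) and Theorem 4.1 give lower bounds at each single datum $d\ne1/2$. Combining them with Lemma 4.1 and (4.11), we get for large $N$
$$\mathcal D_N\asymp\frac1N\quad\text{(uniform)},\qquad\frac cN\le\mathcal D_N\le\frac{C\sqrt{\log N}}N\quad\text{(Gaussian)}.$$
So in the uniform-prior example of [13], no treatment of the Gibbs oscillations that returns a degree-$N$ polynomial can improve the rate. Under the Gaussian prior the best order is 1, whereas the Hermite posterior has order $1/2$ for all but at most one datum.

At $d=1/2$ the posterior equals the prior, and $\mathcal D_N=0$. The exceptional hyperplane for $\mathcal D_N$ in Theorem 4.4 therefore cannot be removed.

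### 5.2 Analytic forward model

Let $G(z)=\tanh z$ with the Gaussian prior. A function that is bounded and analytic in a strip around the real axis has Hermite coefficients $O(e^{-c\sqrt k})$ [6]. So condition 1 of Corollary 4.1 holds with $\nu=1/2$. It fails for every $\nu>1/2$, since Lemma 4.4 would then make $G$ entire. Consequently
$$\mathcal D_N(G,d)=O\big(\exp(-cN^{2/3})\big)\quad\text{for every }d,$$
and there is at most one datum for which the power $2/3$ can be increased.

## 6 Conclusions

For bounded forward models with finite gPC order $\alpha$, fixed Gaussian noise and almost all data, we have found how far the posterior rate of [13] can be improved by any polynomial surrogate. The limit is $2\alpha$ for the uniform prior, and Legendre chaos attains it. The limit is $4\alpha$ for the Gaussian prior, and Hermite chaos attains half of it.

In the worst case over $\mathcal A_n^\alpha$, the Gaussian gain exceeds a constant factor only when the degree is large compared with the dimension. There is no such gain if the arguments of the divergence are exchanged.

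The lower bounds for individual models assume boundedness, and the constants are not uniform as $\sigma\to0$. The surrogate (3.3) uses exact coefficients, and we have not studied its numerical conditioning or the cost of computing it.

## References

[1] V. V. Arestov and A. S. Mendelev. Trigonometric polynomials deviating the least from zero in measure and related problems. arXiv:0912.3670, 2009.

[2] A. Birolleau, G. Poëtte, and D. Lucor. Adaptive Bayesian inference for discontinuous inverse problems, application to hyperbolic conservation laws. Commun. Comput. Phys., 16:1–34, 2014.

[3] P. Borwein and T. Erdélyi. Polynomials and Polynomial Inequalities. Springer, 1995.

[4] L. Devroye and G. Lugosi. Combinatorial Methods in Density Estimation. Springer, 2001.

[5] A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein-Markov inequalities in Gauss space. J. Approx. Theory, 253:105377, 2020.

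[6] E. Hille. Contributions to the theory of Hermitian series II. The representation problem. Trans. Amer. Math. Soc., 47:80–94, 1940.

[7] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. Statist. Neerlandica, 34:13–18, 1980.

[8] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-d polynomials. arXiv:0912.2709, 2009.

[9] Y. Kazashi, Y. Suzuki, and T. Goda. Suboptimality of Gauss-Hermite quadrature and optimality of the trapezoidal rule for functions with finite smoothness. SIAM J. Numer. Anal., 61:1426–1448, 2023.

[10] S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. Israel Math. Conf. Proc., 13:102–140, 1999.

[11] J. Li and Y. M. Marzouk. Adaptive construction of surrogates for the Bayesian solution of inverse problems. SIAM J. Sci. Comput., 36:A1163–A1186, 2014.

[12] F. Lu, M. Morzfeld, X. Tu, and A. J. Chorin. Limitations of polynomial chaos expansions in the Bayesian solution of inverse problems. J. Comput. Phys., 282:138–147, 2015.

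[13] Y. Marzouk and D. Xiu. A stochastic collocation approach to Bayesian inference in inverse problems. Commun. Comput. Phys., 6:826–847, 2009.

[14] J. Mashreghi, F. L. Nazarov, and V. P. Havin. Beurling-Malliavin multiplier theorem: the seventh proof. St. Petersburg Math. J., 17:699–744, 2006.

[15] D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Math., 14:451–455, 1976.

[16] A. G. Roberts, M. C. Dietze, and J. H. Huggins. Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646, 2026.

[17] A. M. Stuart and A. L. Teckentrup. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. Math. Comp., 87:721–753, 2018.

[18] G. Szegő. Orthogonal Polynomials. American Mathematical Society, 4th edition, 1975.

[19] L. N. Trefethen. Exactness of quadrature formulas. SIAM Rev., 64:132–150, 2022.

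[20] L. Yan and Y.-X. Zhang. Convergence analysis of surrogate-based methods for Bayesian inverse problems. Inverse Problems, 33:125001, 2017.
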